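# On the exact balance of angular balanced statistics in sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular balanced statistic (ABS) of Zhao and Xing is the inner product of two sliced inverse regression coefficient vectors computed on two halves of a sample. It is known to be asymptotically symmetric under the null hypothesis when the dimension is small. We determine the predictor distributions for which it is exactly symmetric for every response. They are the distributions invariant under a reflection group determined by the partial correlations. If the partial correlation graph is connected, the predictors must be elliptical unless the partial correlations come from the roots of a finite Coxeter group. We then show that exact balance, a marginal property, forces a joint decoupling inequality among the null statistics. Consequently, thresholding the ABS at level $q$ with offset $c$ gives a false discovery rate of at most $q(1+C\Lambda/c)$, where $\Lambda$ is the largest eigenvalue of the normalized precision matrix restricted to the nulls. The bound holds in finite samples with no signal condition, and its excess over $q$ has the optimal order.

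## 1 Introduction

Consider a response $y$ and a predictor $x\in\mathbb R^p$, $p\ge2$, with no model for $y$ given $x$. Variable selection in this setting amounts to testing

$$\mathcal H_j:\quad y\perp\!\!\!\perp x_j\mid x_{-j},\qquad j=1,\dots,p.$$

Zhao and Xing [15] proposed a test based on sliced inverse regression (SIR) [12]. Split the data into halves $\mathcal D_1,\mathcal D_2$, each of $n$ i.i.d. observations. On each half, regress transformations $f=(f_1,\dots,f_H)^T$ of the response on the predictors:

$$\hat B^k=\Big\{\sum_{i\in\mathcal D_k}(x_i-\bar x_k)(x_i-\bar x_k)^T\Big\}^{-1}\sum_{i\in\mathcal D_k}(x_i-\bar x_k)f(y_i)^T. \tag{1}$$

SIR corresponds to slice indicators $f_h$. The ABS is

$$M_j=\sum_{h=1}^H\hat B^1_{jh}\hat B^2_{jh}.$$

Their procedure, MTA, estimates the number of false discoveries by counting large negative values of $M_j$. They show by Gaussian approximation that a null $M_j$ is nearly symmetric, under conditions that include $p^3=o(n)$. Adding weak dependence and a signal condition, they obtain asymptotic control of the false discovery rate (FDR).

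Related results are available. Han, Guo and Zou [8] study a studentized ABS and prove asymptotic control under moment, dimension and signal conditions. Their finite-sample bound is expressed through the unknown conditional sign probabilities of the statistics. Dai et al. [4] and Du et al. [5] develop the underlying data-splitting method, with asymptotic control under weak dependence. For Gaussian predictors, conditional knockoffs [9] give exact control by a different procedure.

We ask *when the ABS is exactly balanced, and what exact balance implies for MTA*. There are two difficulties. First, $M_j$ mixes the unknown response with the inverse of a random matrix, so its symmetry is not visibly a property of the predictors. Second, marginal symmetry alone does not control the FDR. Zhang [13] shows that with symmetric null scores the FDR can approach one, even when the scores are pairwise uncorrelated. His repairs require information on the joint law of the null signs, such as conditional sign odds.

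One structure resolves both difficulties. We show that balance at $j$ is equivalent to invariance of $x$ under one reflection. Reflections for different $j$ generate a group, and averaging over that group decouples the null statistics. This gives a finite-sample FDR bound in terms of a single eigenvalue. To our knowledge, neither the characterization nor such a bound was known, the latter even for Gaussian predictors.

Several tools are borrowed. Rotation invariance is a familiar device for Gaussian designs; see, for example, [14]. The dichotomy for groups generated by reflections is due to Eaton and Perlman [7]. The decoupling step uses the semigroup method of Carlen, Lieb and Loss [3], as developed by Barthe, Cordero-Erausquin, Ledoux and Maurey [2].

Section 2 characterizes exact balance. Section 3 gives the decoupling inequality and matching upper and lower bounds for the FDR. Section 4 contains examples, and Section 5 concludes. All proofs are in the appendix.

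### Notation

Throughout, $x$ has a finite, positive definite covariance $\Sigma$. Since (1) is centered, we take $\mathbb Ex=0$. Put $\Omega=\Sigma^{-1}$ and $R_{jk}=\Omega_{jk}/(\Omega_{jj}\Omega_{kk})^{1/2}$, so that $-R_{jk}$ is the partial correlation for $j\ne k$. The *partial correlation graph* joins $j\neq k$ when $R_{jk}\ne0$. The set of true nulls is $\mathcal S_0$.

We set $\hat B^k=0$ if the matrix inverted in (1) is singular. The transformations $f$ may depend on the observed responses, so slicing at sample quantiles is allowed. We write $C$ for absolute constants that may change from line to line.

## 2 Exact Balance of ABS

**Definition 1.** The law of $x$ is *balanced at $j$* if $M_j\overset d=-M_j$ for every $n$, every $f$ and every response satisfying $\mathcal H_j$. It is *balanced* if it is balanced at every $j$.

Let $\epsilon_j=\Omega_{j\cdot}x/\Omega_{jj}$ be the residual from the population linear regression of $x_j$ on $x_{-j}$. The linear map

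$$S_jx=x-2\epsilon_je_j$$

keeps $x_{-j}$ fixed and reverses this residual.

**Theorem 1.** *The following are equivalent.*

*(a) The law of $x$ is balanced at $j$.*

*(b) $S_jx\overset d=x$.*

*(c) For infinitely many $n$, the ABS $M_j$ with slices $\{y=0\}$ and $\{y=1\}$ is symmetric for every binary response satisfying $\mathcal H_j$.*

*If $x$ has a density and $\mathbb Ee^{t|x_j|}<\infty$ for some $t>0$, they are also equivalent to:*

*(d) For a single $n\ge p+1$, the ABS $M_j$ with $H=1$ and $f_1(y)=y$ is symmetric for every finitely valued response satisfying $\mathcal H_j$.*

The substance of the theorem is the necessity of (b). In particular, under the conditions of (d), balance at one sample size $n\ge p+1$ implies balance at all sample sizes.

To combine the $p$ conditions, define

$$\tilde x=\Omega^{1/2}x,\qquad u_j=\Omega^{1/2}e_j/\Omega_{jj}^{1/2},\qquad \sigma_j=I-2u_ju_j^T .$$

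The $u_j$ are linearly independent unit vectors with Gram matrix $R$, and $\sigma_j=\Omega^{1/2}S_j\Omega^{-1/2}$. For a set $J$ of indices, let $G_J$ be the closure of the group generated by $\{\sigma_j:j\in J\}$. Write $G=G_{\{1,\dots,p\}}$.

**Theorem 2.** *The law of $x$ is balanced if and only if the law of $\tilde x$ is $G$-invariant. If the partial correlation graph is connected, exactly one of the following holds.*

*(i) $G=O(p)$, and the balanced laws with covariance $\Sigma$ are precisely the elliptical ones.*

*(ii) $G$ is a finite irreducible reflection group, and there are non-elliptical balanced laws with covariance $\Sigma$ and a smooth density.*

*For $p=2$, case (ii) holds exactly when $\arccos R_{12}\in\pi\mathbb Q$. For $p\ge3$, it requires every nonzero $|R_{jk}|$, $j\ne k$, to lie in*

$$\Big\{\tfrac12,\ \tfrac1{\sqrt2},\ \tfrac{\sqrt5-1}4,\ \tfrac{\sqrt5+1}4\Big\},$$

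*and for $p\ge5$ only the first two values can occur. For a general graph, $G$ is the product of the groups of its connected components.*

**Remark 1.** Ellipticity is classically characterized by linearity of regressions in *all* directions [6]. Theorem 2 uses only the $p$ coordinate hypotheses. In a connected graph with $p\ge3$, one nonzero partial correlation whose magnitude is outside the list is enough to force ellipticity.

## 3 Finite-Sample False Discovery Rate of MTA

We use one assumption. It holds for every elliptical law with finite covariance.

**Assumption 1.** The law of $x$ is balanced at every $j\in\mathcal S_0$.

Dependence is measured by

$$\Lambda=\lambda_{\max}(R_{\mathcal S_0\mathcal S_0})\ge1,$$

with $\Lambda=1$ if $\mathcal S_0$ is empty. Although Assumption 1 concerns one statistic at a time, it constrains their joint law.

**Theorem 3.** *Under Assumption 1, $(M_1,\dots,M_p)$ can be realized together with a $\sigma$-field $\mathcal G$ such that, given $\mathcal G$, every null $M_j$ is symmetric and, for all Borel $\phi_j\ge0$,*

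$$\mathbb E\Big[\prod_{j\in\mathcal S_0}\phi_j(M_j)\,\Big|\,\mathcal G\Big]\le\prod_{j\in\mathcal S_0}\mathbb E\big[\phi_j(M_j)^{L}\mid\mathcal G\big]^{1/L},\qquad L=4\Lambda. \tag{2}$$

Independence would give $L=1$, while Hölder's inequality gives only $L=|\mathcal S_0|$.

We now state the procedure with an offset $c\ge0$. Up to the convention at the threshold, $c=0$ is MTA. The choice $c=1$ gives the knockoff+ threshold [1].

**Algorithm 1 (MTA with offset $c$).**

1. Compute $M_1,\dots,M_p$.
2. Let $\tau$ be the smallest nonzero $t\in\{|M_1|,\dots,|M_p|\}$ such that
$$c+\#\{j:M_j\le-t\}\le q\,\#\{j:M_j\ge t\}.$$
Set $\tau=\infty$ if there is none.
3. Reject $\mathcal H_j$ when $M_j\ge\tau$.

Let $N$ be the number of rejections and $V^\pm(t)=\#\{j\in\mathcal S_0:\pm M_j\ge t\}$. Then $\mathrm{FDP}=V^+(\tau)/(N\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

For independent signs, bounds of the following type come from martingale arguments [11]. Here (2) takes the place of the martingale.

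**Lemma 1.** *Under Assumption 1, for $0<\delta\le1$ and $d>0$,*

$$\mathbb P\{V^+(t)>(1+\delta)V^-(t)+d\ \text{ for some }t>0\}\le26\exp\Big(-\frac{\delta d}{C\Lambda}\Big).$$

**Theorem 4.** *Under Assumption 1, the following hold for all $n$, $p$, $f$, all responses and all $q\in(0,1)$.*

*(a) If $c>0$, then*

$$\mathrm{FDR}\le q\Big(1+\frac{C\Lambda}{c}\Big).$$

*(b) If $c\ge0$ and $r>0$, then*

$$\mathbb E\big[(\mathrm{FDP}-q)_+\mathbf 1\{N\ge r\}\big]\le C\Big(\sqrt{\frac{q\Lambda}r}+\frac\Lambda r\Big).$$

*In particular, along any sequence of problems with $N/\Lambda\to\infty$ in probability, MTA satisfies $\mathrm{FDP}\le q+o_p(1)$ and $\limsup\mathrm{FDR}\le q$.*

The excess in (a) cannot be reduced by more than a constant factor.

**Theorem 5.** *There are absolute constants $c_0,\lambda_0>0$ with the following property. For every $q\le1/8$, $c\ge1$ and $\lambda\ge\lambda_0$, there are a Gaussian predictor with $\lambda_{\max}(R)\le\lambda$, a binary response and a sample size for which Algorithm 1 with two slices has*

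$$\mathrm{FDR}\ge q+c_0\min\{1,q\lambda/c\}.$$

In this range, the worst-case excess $\mathrm{FDR}-q$ over balanced designs with $\Lambda\le\lambda$ therefore has exact order $\min\{1,q\lambda/c\}$. No finite offset removes it. By Theorem 4(a), running the algorithm at level $q/(1+C\lambda/c)$ does.

**Remark 2.** We always have $\Lambda\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, so the eigenvalue assumption of [15] makes $\Lambda$ bounded. For balanced designs, their sparsity, sub-Gaussian, slicing and weak dependence conditions are then unnecessary. Their dimension condition reduces to $n>p$, which is needed only to make (1) nontrivial.

Moreover, $\Lambda<2$ whenever all partial correlations are nonnegative, by the Perron–Frobenius theorem applied to $I-R$. The same bound holds when the graph is bipartite, since $R$ is then similar to $2I-R$. Neither case restricts the condition number of $\Sigma$.

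**Remark 3.** The proofs of Theorems 3 and 4 apply unchanged when $\hat B^1$ is any function of $\mathcal D_1$, and to the uncentered least squares estimator when $\mathbb Ex=0$. They also cover the studentized statistic of [8], whose extra factor in (3) below is an even function of $gu_j$. They do not cover the version of $\hat B^2$ in [15] that uses a nodewise Lasso, because it is not equivariant.

## 4 Examples

**Autoregressive covariance.** Let $\Sigma_{jk}=\rho^{|j-k|}$ with $0<|\rho|<1$ and $p\ge5$, as in the simulations of [15]. Interior neighbors have partial correlation of magnitude $|\rho|/(1+\rho^2)\in(0,1/2)$. Hence the balanced laws are exactly the elliptical ones. The graph is a path, so $\Lambda<2$ for every $\rho$.

**Random walks.** Let $x_j=\xi_1+\dots+\xi_j$, with i.i.d. symmetric steps of finite positive variance. For $j<p$, the map $S_j$ exchanges $\xi_j$ and $\xi_{j+1}$, while $S_p$ reverses $\xi_p$. The law is balanced for every such step distribution. Here $G$ has type $B_p$ and $\Lambda<2$.

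**Order statistics.** Let $x$ be the centered vector of order statistics of $p$ uniform variables. Given the other coordinates, each order statistic is uniform between its neighbors, so the law is balanced. Here $G$ has type $A_p$ and $\Lambda<2$. Thus exact balance is compatible with skewed marginals.

**Independent skewed predictors.** If the coordinates are independent and $x_j$ is skewed, then $\mathbb E(x_j\mid x_{-j})$ is linear but the law is not balanced at $j$. Linearity of this regression is therefore not sufficient.

## 5 Conclusion

The ABS is exactly balanced precisely under a reflection symmetry of the predictors. That symmetry also controls the joint behavior of the null statistics and determines the order of the worst-case FDR of MTA. Our constants are large and have not been optimized, so Theorem 4 identifies rates and is not yet a practical calibration. For unbalanced designs, the results do not rule out asymptotic validity.

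## Appendix

### A.1 Proof of Theorem 1

We first record an identity. Let $\tilde B$ be the estimator (1) computed from $\tilde x_i$, $i\in\mathcal D_2$. Then $\hat B^2_{j\cdot}=\Omega_{jj}^{1/2}u_j^T\tilde B$. For orthogonal $g$, replacing these $\tilde x_i$ by $g^T\tilde x_i$ replaces $\tilde B$ by $g^T\tilde B$. It therefore replaces $M_j$ by

$$M_j(g)=\langle gu_j,b_j\rangle,\qquad b_j=\Omega_{jj}^{1/2}\,\tilde B\,(\hat B^1_{j\cdot})^T. \tag{3}$$

**(b) implies (a).** Under $\mathcal H_j$, the conditional law of $y$ depends only on $x_{-j}$, which $S_j$ fixes. Hence

$$(\sigma_j\tilde x,y)\overset d=(\tilde x,y). \tag{4}$$

Taking $g=\sigma_j$ in (3) gives $M_j\overset d=-M_j$.

Clearly (a) implies (c) and (d). The converses use the following fact.

*If $U,U'$ are i.i.d. and $UU'$ is symmetric, then $U$ is symmetric.* Indeed, for all real $s$,

$$0=\mathbb E\big[\operatorname{sgn}(UU')|UU'|^{\mathrm is}\big]=\big(\mathbb E[\operatorname{sgn}(U)|U|^{\mathrm is}]\big)^2,$$

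where the integrands are zero at the origin. By Fourier uniqueness, the law of $\log|U|$ restricted to $\{U>0\}$ equals its law restricted to $\{U<0\}$.

Put $z=(1,x_{-j}^T)^T\in\mathbb R^p$. On $\mathcal D_1$, let $Z$ have rows $z_i^T$ and let $w=(x_{1j},\dots,x_{nj})^T$. Let $e$ be the least squares residual of $w$ on $Z$, and put $v=e/\|e\|^2$, with $v=0$ in the singular case. Then

$$\hat B^1_{jh}=\sum_iv_if_h(y_i),\qquad\sum_iv_i=0,$$

and the pairs $(z_i,v_i)$ are exchangeable.

**(c) implies (b).** With two slices, $M_j=2UU'$, where $U=\sum_iv_iy_i$ and $U'$ is an independent copy. So $U$ is symmetric. Take $\mathbb P(y=1\mid x)=\theta a(z)$, where $\theta\in[0,1]$ and $a$ is measurable with values in $[0,1]$. Then

$$\mathbb Ee^{\mathrm itU}=\mathbb E\prod_{i=1}^n\big\{1+\theta a(z_i)(e^{\mathrm itv_i}-1)\big\}$$

is a polynomial in $\theta$ that is real on $[0,1]$. Its linear coefficient is real, so $\mathbb E[a(z_1)\sin(tv_1)]=0$ for every $t$.

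By the strong law, $nv_1\to\Omega_{jj}\epsilon_{1j}$ almost surely. Replace $t$ by $nt/\Omega_{jj}$ and let $n\to\infty$ along the given sequence. This gives $\mathbb E[a(z)\sin(t\epsilon_j)]=0$ for all $a$ and $t$. Thus $(z,\epsilon_j)\overset d=(z,-\epsilon_j)$, which is (b).

**(d) implies (b).** Again $U=\sum_iv_iy_i$ is symmetric. Fix reals $t_1,\dots,t_n$, measurable functions $a_1,\dots,a_n$ with values in $[0,1]$, and $\theta_\ell\in[0,1/n]$. Let the conditional law of $y$ put mass $\theta_\ell a_\ell(z)$ at $t_\ell$ and the remaining mass at $0$. Then

$$\mathbb Ee^{\mathrm iU}=\mathbb E\prod_i\Big\{1+\sum_\ell\theta_\ell a_\ell(z_i)(e^{\mathrm it_\ell v_i}-1)\Big\}$$

is real. By exchangeability, its coefficient of $\theta_1\cdots\theta_n$ is

$$n!\,\mathbb E\prod_ia_i(z_i)(e^{\mathrm it_iv_i}-1).$$

Since the $a_i$ and $t_i$ are arbitrary, for almost every $Z$ the signed measure $\mathbb E[\bigotimes_i(\delta_{v_i}-\delta_0)\mid Z]$ has a real Fourier transform. It is therefore symmetric.

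Because $x$ has a density and $n\ge p+1$, every $v_i$ is nonzero almost surely. The restriction of this measure to $(\mathbb R\setminus\{0\})^n$ is thus the conditional law of $v$. Hence $v$, and so $e=v/\|v\|^2$, is symmetric given $Z$.

If $Z^T\gamma=0$, then $\gamma^Tw=\gamma^Te$ is symmetric given $Z$. Let $\kappa_k(z)$ be the $k$th conditional cumulant of $x_j$ given $z$. The $w_i$ are conditionally independent, so $\sum_i\gamma_i^k\kappa_k(z_i)=0$ for odd $k$.

Let $\beta_1(\cdot),\dots,\beta_p(\cdot)$ be the coordinate functionals of the basis $z_1,\dots,z_p$. Choosing $\gamma=(\beta_1(z_{p+1}),\dots,\beta_p(z_{p+1}),-1,0,\dots,0)^T$ gives

$$\kappa_k(z_{p+1})=\sum_{i=1}^p\kappa_k(z_i)\beta_i(z_{p+1})^k\qquad\text{a.s.}$$

By Fubini's theorem, $\kappa_k$ agrees almost surely with a homogeneous polynomial $Q_k$ of degree $k$. Since $x_{-j}$ has a density, this polynomial is unique. So $Q_k=\sum_i\kappa_k(z_i)\beta_i^k$ for almost every basis.

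For $k=1$, this says that $\mathbb E(x_j\mid z)$ is linear, and hence $\epsilon_j=x_j-\mathbb E(x_j\mid z)$. For odd $k\ge3$, the symmetric $k$-linear form of $Q_k$ vanishes at $(z_1,z_2,\dots,z_2)$, because $\beta_i(z_1)\beta_i(z_2)=0$ for each $i$. This polynomial identity in $(z_1,z_2)$ holds on a set of positive measure, hence for all $z_1,z_2$ with first coordinate one. Setting $z_1=z_2$ gives $Q_k=0$.

All odd conditional cumulants of $\epsilon_j$ therefore vanish. Its conditional law has an exponential moment, so it is symmetric. ∎

### A.2 Proof of Theorem 2

We use two published facts.

- A closed, infinite, irreducible subgroup of $O(m)$ that is topologically generated by reflections equals $O(m)$ [7].
- A finite irreducible real reflection group is a Weyl group or has type $I_2(k)$, $H_3$ or $H_4$ [10, Chapter 2]. For unit roots $\alpha,\alpha'$ of a Weyl group, $4\langle\alpha,\alpha'\rangle^2$ is an integer, and it equals $3$ only in type $G_2$. For nonparallel unit roots of $H_3$ or $H_4$, the possible values of $|\langle\alpha,\alpha'\rangle|$ are $0$, $1/2$ and $(\sqrt5\pm1)/4$.

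**Lemma 2.** *Let $A$ range over the connected components of the graph restricted to $J$, and put $E_A=\operatorname{span}\{u_j:j\in A\}$. The spaces $E_A$ are mutually orthogonal, and $G_J=\prod_AG_A$. Each $G_A$ acts trivially on $E_A^\perp$. On $E_A$ it is either $O(E_A)$ or a finite irreducible reflection group of rank $|A|$.*

*Proof.* Orthogonality and the product structure follow from $\langle u_j,u_k\rangle=R_{jk}$. If a subspace $F\subset E_A$ is invariant under $\sigma_j$, then $u_j\in F$ or $u_j\perp F$. By connectedness, the same alternative holds for every $j\in A$. So $F=E_A$ or $F=0$, and $G_A$ is irreducible. Now apply [7]. ∎

The orthogonal maps preserving the law of $\tilde x$ form a closed group. Theorem 1 therefore gives the first assertion of Theorem 2, and Lemma 2 gives the dichotomy and the product structure. The restrictions on $R$ follow from the second fact above. For $p=2$, two reflections generate a finite group exactly when the angle between their normals lies in $\pi\mathbb Q$.

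It remains to construct the laws in (ii). Let $\xi$ be uniform on the finite orbit $Gu_1$. By irreducibility, $\xi$ has mean zero and covariance proportional to $I$. It is not spherical. Adding an independent standard normal vector preserves these properties and $G$-invariance, as one sees from characteristic functions, and produces a smooth density. Rescale to covariance $I$ and multiply by $\Sigma^{1/2}$. ∎

### A.3 Proof of Theorem 3

**Lemma 3.** *Let $g$ be Haar distributed on $G_{\mathcal S_0}$ and let $L=4\Lambda$. For Borel $\phi_j\ge0$,*

$$\mathbb E\prod_{j\in\mathcal S_0}\phi_j(gu_j)\le\prod_{j\in\mathcal S_0}\{\mathbb E\,\phi_j(gu_j)^L\}^{1/L}.$$

*Proof.* By Lemma 2, the components are independent, so it suffices to treat one component $A$. Note that

$$\sum_{j\in A}u_ju_j^T\preceq\Lambda I. \tag{5}$$

*Infinite case.* Here $G_A=O(E_A)$ and $\dim E_A\ge2$. Proposition 9 of [2] states that if $\sum_jc_ju_ju_j^T\preceq I$ with $c_j>0$, then Haar measure on the special orthogonal group satisfies

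$$\mathbb E\prod_jF_j(gu_j)^{c_j/2}\le\prod_j\{\mathbb EF_j(gu_j)\}^{c_j/2}\qquad\text{for all }F_j\ge0.$$

Take $c_j=1/(2\Lambda)$ and $F_j=\phi_j^L$. To handle the other coset of $O(E_A)$, compose each $F_j$ with a fixed reflection. The right side is unchanged, since $gu_j$ is uniform on the sphere in both cosets.

*Finite case.* Let $T$ be the set of all reflections in $G_A$. We claim that each $t\in T$ moves at most $L$ of the vectors $u_j$, $j\in A$. Let $\alpha$ be the unit root of $t$. If $G_A$ is a Weyl group, each moved vector has $\langle\alpha,u_j\rangle^2\ge1/4$, so the claim follows from (5). Otherwise $|A|\le4\le L$.

We now apply the semigroup argument of [2, 3]. Define

$$\mathcal LF(g)=\sum_{t\in T}\{F(gt)-F(g)\}.$$

Since $T$ is closed under conjugation, $\mathcal LF(g)$ also equals $\sum_t\{F(tg)-F(g)\}$. Thus $\mathcal L$ preserves the class of functions of $gu_j$.

By approximation, assume each $\phi_j$ is positive. Let $F_j^s$ be the image of $g\mapsto\phi_j(gu_j)^L$ under $e^{s\mathcal L}$, and put $\Phi^s=\prod_j(F_j^s)^{1/L}$. For fixed $g$ and $t$, at most $L$ of the ratios $F_j^s(gt)/F_j^s(g)$ differ from one. The weighted arithmetic–geometric mean inequality gives

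$$\frac{\Phi^s(gt)}{\Phi^s(g)}-1\le\frac1L\sum_j\Big\{\frac{F_j^s(gt)}{F_j^s(g)}-1\Big\}.$$

Summing over $t$ yields $\mathcal L\Phi^s\le\partial_s\Phi^s$. Since $\mathbb E\mathcal L\Phi^s=0$, the mean $\mathbb E\Phi^s$ is nondecreasing in $s$. At $s=0$ it is the left side of the lemma. As $s\to\infty$ it tends to the right side, because $T$ generates $G_A$. ∎

The orthogonal maps $g$ with $(g\tilde x,y)\overset d=(\tilde x,y)$ form a closed group. By (4), this group contains $G_{\mathcal S_0}$. Draw $g$ from Haar measure on $G_{\mathcal S_0}$, independently of the data. Then $(M_j(g))_{j\le p}$ in (3) has the law of $(M_j)_{j\le p}$.

Let $\mathcal G$ be generated by the original data, so that the $b_j$ are $\mathcal G$-measurable. For null $j$ we have $g\sigma_j\overset d=g$ and $M_j(g\sigma_j)=-M_j(g)$, which gives conditional symmetry. Lemma 3 gives (2). ∎

### A.4 Proofs of Lemma 1 and Theorem 4

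**Lemma 4.** *Let $Y(s)$, $s\ge0$, be a nondecreasing process with $Y(0)=0$. Suppose that*

$$\mathbb Ee^{\theta\{Y(s')-Y(s)\}}\le\exp\{(s'-s)(e^\theta-1)\}\qquad(\theta\in\mathbb R,\ s<s'). \tag{6}$$

*Then, for $1\le\zeta\le K$,*

$$\mathbb P\Big\{\sup_{s\le K}|Y(s)-s|>13\sqrt{K\zeta}\Big\}\le8e^{-\zeta}.$$

*Proof.* We have $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$. By Chernoff's bound, if $\omega\le b$, an increment of $Y(s)-s$ over an interval of length $b$ exceeds $2\sqrt{b\omega}$ in absolute value with probability at most $2e^{-\omega}$.

Put $b_\ell=2^{-\ell}K$ and $\omega_\ell=(1+\ell)\zeta$. Let $\ell^*$ be the largest $\ell$ with $\omega_\ell\le b_\ell$. Apply the bound to all dyadic subintervals of $[0,K]$ of levels $0,\dots,\ell^*$. The total failure probability is at most

$$\sum_{\ell\ge0}2^{\ell+1}e^{-(1+\ell)\zeta}\le8e^{-\zeta}.$$

For a grid point $s$ of level $\ell^*$, the interval $[0,s]$ is a union of at most one dyadic interval of each level. Between grid points, monotonicity adds an error of at most $b_{\ell^*}=2b_{\ell^*+1}\le2\sqrt{b_{\ell^*+1}\omega_{\ell^*+1}}$. Outside the failure event, the supremum is therefore at most

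$$2\sqrt{K\zeta}\sum_{\ell\ge0}\sqrt{(1+\ell)2^{-\ell}}\le2(1-2^{-1/2})^{-3/2}\sqrt{K\zeta}\le13\sqrt{K\zeta},$$

by the Cauchy–Schwarz inequality. ∎

**Proof of Lemma 1.** Work conditionally on $\mathcal G$. Let $\nu$ be the restriction of $\sum_{j\in\mathcal S_0}\mathbb P(M_j\in\cdot)$ to $(0,\infty)$, with total mass $\bar s$. By symmetry, the $-M_j$ give the same measure.

For $0\le s\le\bar s$, choose randomized upper-tail indicators $\psi_s$ with $\int\psi_s\,d\nu=s$. Thus $\psi_s$ equals one above a cutoff, zero below it, and a value in $[0,1]$ at it. Choose them nondecreasing in $s$, zero on $(-\infty,0]$, and with $\psi_0=0$. Define

$$Y^\pm(s)=\frac1L\sum_{j\in\mathcal S_0}\psi_{Ls}(\pm M_j)\qquad(s\le\bar s/L),$$

and continue both processes with slope one beyond $\bar s/L$.

The function $\chi=\psi_{Ls'}-\psi_{Ls}$ takes values in $[0,1]$. By (2) and convexity,

$$\mathbb E\exp\Big\{\frac\theta L\sum_j\chi(\pm M_j)\Big\}\le\prod_j\{1+(e^\theta-1)\mathbb E\chi(M_j)\}^{1/L}\le\exp\{(s'-s)(e^\theta-1)\}.$$

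Since $\theta\le e^\theta-1$, the continuation preserves this bound. So both processes satisfy (6).

For each rational $t>0$, almost surely $V^\pm(t)=LY^\pm(s)$ at $s=\nu[t,\infty)/L$. Rational $t$ give all values of the pair $(V^+,V^-)$. Hence the event in the lemma implies that, for some $s$,

$$3\max_\pm|Y^\pm(s)-s|>d/L+\delta s.$$

Put $K_i=2^id/(L\delta)$ and $\zeta_i=\delta^2K_i/6400$ for $i\ge0$. Let $i$ be the smallest index with $s\le K_i$. Then $d/L+\delta s\ge\delta K_i/2$, so

$$\max_\pm|Y^\pm(s)-s|>\delta K_i/6>13\sqrt{K_i\zeta_i}.$$

If $\zeta_0\ge1$, Lemma 4 bounds the probability of this by $16\sum_{i\ge0}e^{-2^i\zeta_0}\le26e^{-\zeta_0}$. If $\zeta_0<1$, that bound exceeds one. Finally, $\zeta_0=\delta d/(25600\Lambda)$. ∎

**Proof of Theorem 4.** For $a>0$, put

$$\xi_a=\sup_{t>0}\Big(\frac{V^+(t)}{a+V^-(t)}-1\Big)_+ .$$

Apply Lemma 1 with parameters $(\delta,a)$ when $\delta\le1$, and with $(1,\delta a)$ when $\delta>1$. In both cases $\mathbb P(\xi_a>\delta)\le26e^{-\delta a/(C\Lambda)}$. Integrating gives $\mathbb E\xi_a\le C\Lambda/a$.

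If $\tau<\infty$, then $c+V^-(\tau)\le qN$. For $c>0$ this gives $\mathrm{FDP}\le q(1+\xi_c)$, which proves (a).

For $c\ge0$ and $N\ge r$, it gives $\mathrm{FDP}\le(1+\xi_a)(q+a/r)$. The expectation in (b) is therefore at most

$$\frac ar+\frac{Cq\Lambda}a+\frac{C\Lambda}r.$$

Take $a=\sqrt{q\Lambda r}$. For the last assertion, choose a deterministic sequence $r$ with $r/\Lambda\to\infty$ and $\mathbb P(N<r)\to0$. ∎

### A.5 Proof of Theorem 5

Put $b=\lfloor\lambda\rfloor$, and take $\lambda_0=45000$.

A *list* is a finite ordered sequence of signals and nulls, containing at least one signal, with the nulls grouped into blocks of size at most $b$. Signals have positive sign. Each block has a common fair sign, independent of the other blocks. Call a prefix *admissible* if

$$c+\#\{\text{negatives}\}\le q\,\#\{\text{positives}\}.$$

When the $|M_j|$ decrease along the list, Algorithm 1 rejects the positives in the longest admissible prefix.

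**Lemma 5.** *The FDR of any list is a limit of FDRs of Algorithm 1 with two slices, a binary response and Gaussian predictors satisfying $\lambda_{\max}(R)\le b$.*

*Proof.* Take the signal predictors i.i.d. standard normal, and let $y$ indicate that their sum is positive. Independently, take Gaussian null predictors with a block diagonal precision matrix $\Omega_0$, whose blocks are $(1-\eta)\mathbf 1\mathbf 1^T+\eta I$ for $0<\eta<1$. Then $\lambda_{\max}(R)\le b$.

We have $M_j=2U_jU_j'$, where $U$ and $U'$ are the independent least squares coefficient vectors of $y$ on the two halves. As $n\to\infty$, each signal coefficient tends to a positive constant. Also $\sqrt n\,U_{\mathcal S_0}$ tends in law to $N(0,\sigma^2\Omega_0)$, where $\sigma^2>0$ is the residual variance of $y$. Letting $n\to\infty$ and then $\eta\to0$, the signs of the $M_j$ converge in law to those of the list.

Now fix $\eta$ and $n$, and multiply the $k$th predictor in the list by $K^k$. This leaves $R$, $\mathcal S_0$ and all signs unchanged, and multiplies $M_k$ by $K^{-2k}$. On the event that all $M_j$ are nonzero, their magnitudes have the prescribed order for sufficiently large $K$. ∎

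It remains to exhibit lists with the required FDR.

**Case $b\ge16c$.** Use $\lceil c/q\rceil\le2c/q$ signals followed by one block of size $b$. If the block is positive, everything is rejected. Thus

$$\mathrm{FDR}\ge\frac12\cdot\frac b{b+2c/q}\ge\frac14\min\Big\{1,\frac{qb}{2c}\Big\}\ge2q .$$

It follows that $\mathrm{FDR}-q\ge\frac18\min\{1,qb/(2c)\}$.

**Case $b<16c$.** Put $k=\lceil(200c/b)^2\rceil$ and $m=kb$. Then

$$m\ge\sqrt{mb}\ge200c,\qquad\sqrt k\le283c/b.$$

Use, in order, $r_1$ signals, $2m$ single nulls, $2k$ null blocks of size $b$, and $r_2$ signals, where

$$r_1=\lceil(c+m)/q\rceil-m,\qquad r_1+r_2=\lceil(c+2m)/q\rceil-2m .$$

There are $4m$ nulls. Let $2m+X$ of them be positive. Since $X$ is an integer, the whole list is admissible exactly when $X\ge0$. In that case, using $X\le2m$ and $q\le1/8$,

$$\frac{\mathrm{FDP}}q-1\ge\frac{(1-q)X-c-1}{2m+c+1+qX}\ge\frac{X/4-c-1}m. \tag{7}$$

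Suppose instead that $X<0$. Adding signals preserves admissibility, so no admissible prefix reaches the last $r_2$ signals. Let $P_\ell$ count the positives among the first $\ell$ single nulls, and put $\Delta=\max_{\ell\le2m}|P_\ell-\ell/2|$.

Since $qr_1\ge c+(1-q)m$, the prefix ending at the $\ell$th single null is admissible whenever

$$(1-q)(m-\ell/2)\ge(1+q)\Delta.$$

If $3\Delta\le m$, this holds for the integer $\ell=2m-4\Delta$. The longest admissible prefix then contains exactly $r_1$ signals and at least $m-3\Delta$ positive nulls. Therefore

$$\frac{\mathrm{FDP}}q-1\ge\frac{m-3\Delta}{m+c+1}-1\ge-\frac{3\Delta+c+1}m. \tag{8}$$

If $3\Delta>m$, the final bound in (8) is trivial. Combining (7) and (8),

$$\frac{\mathrm{FDR}}q-1\ge\frac{\mathbb EX_+/4-3\,\mathbb E\Delta-c-1}m.$$

Doob's inequality gives $\mathbb E\Delta\le\sqrt{2m}$. The variable $X$ is a weighted sum of independent signs, with $\mathbb EX^2\ge mb/2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then gives

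$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\tfrac12\sqrt{mb/6}\ge\sqrt{mb}/5 .$$

Also $c+1\le\sqrt{mb}/100$, and $3\sqrt{2m}\le\sqrt{mb}/50$ because $b\ge45000$. Hence

$$\mathrm{FDR}-q\ge\frac q{50}\sqrt{\frac bm}=\frac q{50\sqrt k}\ge\frac{qb}{15000\,c}.$$

Since $b\ge\lambda/2$, the two cases and Lemma 5 prove the theorem. ∎
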